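# An Implicit Stability Margin in Gaussian Smoothed Functional Algorithms for Monotone Queueing Systems

Claude

*Autonomous unpublished manuscript*

Smoothed functional (SF) algorithms perturb the parameter of a simulated system by Gaussian noise of spread $\beta$ and hold each perturbation for $L$ transitions. They are meant to minimize a Gaussian convolution of the average cost. For a queue that can be overloaded, this convolution is identically infinite. We determine what the algorithms compute instead.

We consider monotone, nonexpansive queueing systems with bounded input per transition, costs of linear growth, and a convex stability region that contains the search set. Jackson networks are included. Let $\beta\to0$, $\beta L\to\infty$ and $\beta\sqrt{2\log L}\to r$. The iterates then approach the Kuhn-Tucker points of the average cost *under the added constraint that the distance to instability be at least $r$*. This requires a condition on critical values, which is automatic for convex costs. If the constraint is infeasible, the iterates maximize the distance to instability. The result covers gradient algorithms, and Newton algorithms with uniformly conditioned scaling matrices and a matching projection.

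At a smooth, nondegenerate solution where the constraint is active, we also find the exact constant in the overload frequency, which is of order $1/L$. There the Hessian estimate diverges, and its inverse converges to the inverse reduced Hessian of the Lagrangian of the constrained problem.

Additional Key Words and Phrases: Smoothed functional algorithms, simulation optimization, Newton-based algorithms, stability region, barrier methods

## 1. INTRODUCTION

The SF method of Katkovnik and Kulchitsky [1972] estimates derivatives of $E[J(\theta+\beta\eta)]$, where $J$ is the objective and $\eta$ is a standard normal vector. Bhatnagar and Borkar [2003] applied it to long-run average costs. Bhatnagar [2007] added Hessian estimates and studied four algorithms, G-SF1, G-SF2, N-SF1 and N-SF2, which are of gradient or Newton type and use one or two simulations. Each simulation runs without restarts and receives a new perturbation every $L$ transitions.

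These algorithms were tested on queues with infinite buffers. A Gaussian perturbation overloads such a queue with positive probability, however small $\beta$ is. Hence $E[J(\theta+\beta\eta)]=\infty$ for every $\theta$, and the smoothed gradient and Hessian do not exist. The algorithms can still be run, because each overload ends after $L$ transitions. What do they optimize, and what does their Hessian estimate measure?

Later analyses use settings in which the question does not arise. Ghoshdastidar et al. [2014] project each perturbed parameter back onto a set of ergodic parameters. The finite-time analysis of G-SF1 and N-SF1 by Kartikey and Bhatnagar [2026] assumes a finite state space. Wang et al. [2026] treat infinite buffers, with a back-pressure guard that makes every policy stable. In linear control, Fazel et al. [2018] use bounded perturbations because the cost can be infinite.

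We analyze unprojected Gaussian perturbations and show that $\beta$ and $L$ together specify a constraint. Let $d(\theta)$ be the distance from $\theta$ to the unstable parameters, and let $C$ be the search set. Under the assumptions of Sections 2 and 3, for small $\beta$ and large $\beta L$, the problem being solved is

$$\text{minimize } J(\theta)\quad\text{subject to}\quad \theta\in C,\qquad d(\theta)\ge\beta\sqrt{2\log L}.$$

Theorem 3.1 makes this precise for the stochastic recursions themselves, with backlog carried from one perturbation to the next. Increasing $L$ can therefore move the limit away from the optimum. Under additional smoothness, Theorem 3.2 shows that the Hessian estimate recovers the normal, the multiplier and the reduced Lagrangian Hessian of this constraint, which is never supplied to the algorithm. We know of no earlier identification of these limits.

Several ingredients have precedents. Lehman et al. [2018] observed that Gaussian search favors parameters that tolerate perturbation. Choudhury et al. [1997] studied temporary overload in slowly changing environments. The ratio $d/\beta$ is the reliability index of Hasofer and Lind [1974], and our formula (15) is that of Breitung [1984]. The splitting of a barrier Hessian into a large normal part and a bounded tangential part goes back to Murray [1971]. We handle Markov noise by the Poisson equation method of Benveniste et al. [1990].

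Section 2 describes the model, and Section 3 gives the algorithms and their limits. Section 4 works out examples and Section 5 concludes. The theorems are proved in the Appendix.

## 2. FRAMEWORK

The state space is $\mathbb R_+^m$ or $\mathbb Z_+^m$, ordered componentwise, with $\ell^1$ norm $|\cdot|$. Parameters lie in $\mathbb R^N$, with Euclidean norm $\|\cdot\|$. Under parameter $y$ the state evolves as

$$X_{t+1}=f(y,X_t,U_{t+1}),$$

where the $U_t$ are i.i.d. The single-stage cost is $h(y,x)$, and $f$ and $h$ are measurable. We write $X_t^x(y)$, or $X_t^x$, for the process started at $x$. Processes with different initial states share the same $U_t$.

*Assumption (A1).* There is $K\ge1$ such that, for all $y,u$ and $x\le x'$,

$$f(y,x,u)\le f(y,x',u),\quad |f(y,x',u)-f(y,x,u)|\le|x'-x|,\quad |f(y,0,u)|\le K.$$

Further, $h(y,\cdot)$ is $K$-Lipschitz, $h(y,0)\le K$ and $h(y,x)\ge|x|/K$.

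It follows that

$$|X_t^x-X_t^0|\le|x|,\qquad |X_t^0|\le Kt. \tag{1}$$

By (1) and the Markov property, $E|X_t^0(y)|$ is subadditive in $t$. It therefore has a growth rate

$$\kappa(y)=\lim_{t\to\infty}\frac{E|X_t^0(y)|}{t}=\inf_{t\ge1}\frac{E|X_t^0(y)|}{t}. \tag{2}$$

*Assumption (A2).* There is an open convex set $S\ne\mathbb R^N$ such that $\kappa>0$ almost everywhere outside $S$. For each compact subset of $S$ there is $\gamma\in(0,1]$ such that, for all $y$ in that subset and all $t$,

$$E|X_t^0|^2\le1/\gamma,\qquad P(X_t^x\ne X_t^0)\le e^{-\gamma t}/\gamma\quad\text{if }|x|\le\gamma t.$$

We call $S$ the stability region. For $y\in S$, the laws of $X_t^0$ increase to a stationary law $\nu_y$ (Loynes [1962]), which obeys the same second moment bound. The long-run average cost is $J(y)=\int h(y,x)\,\nu_y(dx)$. Wherever $\kappa>0$, the average cost is infinite.

*Assumption (A3).* The search set $C$ is compact and convex, with diameter $\Delta>0$. For some $\delta_0>0$, its closed $\delta_0$-neighborhood $D$ lies in $S$, and $J$ is Lipschitz on $D$.

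Put

$$d(y)=\operatorname{dist}(y,S^c),\qquad d_0=\min_Cd>0,\qquad d_*=\max_Cd.$$

Since $S$ is convex, $d$ is concave on $S$.

## 3. THE ALGORITHMS

Define the gradient and Hessian weights

$$w_1(\eta)=\eta/\beta,\qquad w_2(\eta)=(\eta\eta^\top-I)/\beta^2.$$

*Step 0.* Fix $\beta$, $L$, $\theta(0)\in C$ and an initial state. Set $Z_1=0$, $Z_2=0$ and $n=0$.

*Step 1 (block $n$).* Draw a fresh standard normal vector $\eta(n)$. Continue the simulation for $L$ transitions with parameter $\theta(n)+\beta\eta(n)$. After each transition, with $h$ the observed cost, set

$$Z_1\leftarrow Z_1+c(n)\big(w_1(\eta(n))h-Z_1\big),\qquad Z_2\leftarrow Z_2+b(n)\big(w_2(\eta(n))h-Z_2\big).$$

Denote the values at the end of the block by $Z_1(n)$ and $Z_2(n)$.

*Step 2.* Form a symmetric positive definite matrix $H(n)$ from $Z_2(n)$, and set

$$\theta(n+1)=\arg\min_{z\in C}\Big\{\langle Z_1(n),z\rangle+\frac{(z-\theta(n))^\top H(n)(z-\theta(n))}{2a(n)}\Big\}. \tag{3}$$

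Increase $n$ and return to Step 1.

The two-simulation versions also run a simulation with perturbation $-\eta(n)$. They replace $w_k(\eta)h$ by $\frac12\big(w_k(\eta)h^++w_k(-\eta)h^-\big)$, where $h^\pm$ are the two observed costs. All results below hold for both versions.

With $H(n)=I$ these are G-SF1 and G-SF2. With diagonal $H(n)$ and a box $C$, they are the Jacobi variants of N-SF1 and N-SF2. For a full matrix, (3) projects the Newton step in the metric of $H(n)$ (see Bertsekas [1999]). This differs from the Euclidean projection of Bhatnagar [2007] only when the step leaves $C$.

*Assumption (A4).* The sequences $a(n),b(n),c(n)\in(0,1]$ are nonincreasing, square summable and not summable, with $a(n)=o(b(n))$ and $a(n)=o(c(n))$. There are $c_1,c_2>0$, independent of $\beta$ and $L$, such that $c_1I\le H(n)\le c_2I$.

The matrix condition is condition (2) of Bhatnagar [2007], taken uniformly in $\beta$ and $L$. It holds if eigenvalues are clipped from above as well as from below.

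### 3.1 Limit Points

The values of $\beta$ and $L$ are fixed during a run. We first let $n\to\infty$, and then move along a sequence of pairs $(\beta,L)$ with

$$\beta\to0,\qquad\beta L\to\infty,\qquad\beta\sqrt{2\log L}\to r\in[0,\infty]. \tag{4}$$

For $r<d_*$, let $C_r=\{\theta\in C:d(\theta)\ge r\}$. With $\partial J$ the Clarke subdifferential, the Kuhn-Tucker points of $J$ on $C_r$ form the nonempty compact set

$$\Theta_r=\{\theta\in C_r:\text{ some }g\in\partial J(\theta)\text{ has }\langle g,z-\theta\rangle\ge0\text{ for all }z\in C_r\}.$$

For $r\ge d_*$, let $\Theta_r=\arg\max_Cd$.

THEOREM 3.1. *Assume (A1)–(A4) and (4). If $r<d_*$, assume also that $J(\Theta_r)$ has empty interior. Then there are deterministic numbers $\varepsilon_\beta\to0$ such that, for each pair $(\beta,L)$ sufficiently far along the sequence,*

$$\limsup_{n\to\infty}\operatorname{dist}(\theta(n),\Theta_r)\le\varepsilon_\beta\quad\text{with probability 1}.$$

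The condition on $J(\Theta_r)$ holds if $\Theta_r$ is finite. It also holds if $J$ is convex on $D$, since then $\Theta_r=\arg\min_{C_r}J$. If such a convex $J$ has a unique minimizer $\theta^*$ on $C$, with $d(\theta^*)<d_*$, then the algorithms recover $\theta^*$ along (4) *if and only if* $r\le d(\theta^*)$.

### 3.2 The Overload Frequency and the Hessian Estimate

We next suppose that the constraint is active and nondegenerate.

*Assumption (A5).*

(i) We have $0<r<d_*$, and $\Theta_r$ is a single point $\theta_r$ in the interior of $C$. The function $J$ is $C^2$ near $\theta_r$, with $\nabla^2J(\theta_r)$ positive definite and $\lambda=\|\nabla J(\theta_r)\|>0$. This forces $d(\theta_r)=r$.

(ii) There is a unique point $y^*\in S^c$ nearest to $\theta_r$. There is a convex $C^2$ function $q$ on $\mathbb R^N$, with bounded Hessian and negative on $S$, such that $S$ coincides with $\{q<0\}$ in a bounded open neighborhood $\mathcal N$ of $y^*$. Moreover,

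$$E\big(h(y,X_t^0(y))-t\,q(y)^+\big)^2\le Kt,\qquad y\in\mathcal N,\ t\ge1. \tag{5}$$

(iii) Let $\nu=(y^*-\theta_r)/r$, and let the columns of $T$ be an orthonormal basis of $\nu^\perp$. Put $q_*=\|\nabla q(y^*)\|$ and $A=T^\top\nabla^2q(y^*)T/q_*$. Then $I-rA$ is positive definite.

Here $q^+$ is the growth rate of the cost under overload, and $A$ is the curvature matrix of $\partial S$ at $y^*$. Convexity of $q$ ensures that $q_*>0$. Define

$$R=T^\top\nabla^2J(\theta_r)T+\lambda A(I-rA)^{-1}.$$

The usual formula for the Hessian of a distance function gives $T^\top\nabla^2d(\theta_r)T=-A(I-rA)^{-1}$. Thus $R$ is the reduced Hessian of the Lagrangian $J+\lambda(r-d)$.

THEOREM 3.2. *Assume (A1)–(A5) and (4). For each pair $(\beta,L)$ sufficiently far along the sequence, with probability 1, the sequence $(\theta(n),Z_2(n))$ is bounded and each of its accumulation points $(\theta,Z)$ satisfies*

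$$L\,P(\theta+\beta\eta\notin S)=\frac{2\lambda}{q_*}+o(1), \tag{6}$$

$$\frac{d(\theta)^2}{2\beta^2}=\log(\beta L)+\log\frac{q_*}{2\lambda r\sqrt{2\pi\det(I-rA)}}+o(1), \tag{7}$$

$$\beta^2Z=\lambda r\,\nu\nu^\top+o(1),\qquad Z^{-1}=TR^{-1}T^\top+o(1). \tag{8}$$

*The probability in (6) is over a fresh standard normal $\eta$. The error terms have deterministic bounds that vanish along (4).*

When $N=1$, the determinant is read as $1$ and $TR^{-1}T^\top$ as $0$. In general, $TR^{-1}T^\top$ is the matrix that a constrained Newton method uses to move along the active constraint.

## 4. EXAMPLES

We verify the assumptions for two classes of queues and compute the limits in closed form.

### 4.1 A Single Server

Let $X_{t+1}=(X_t+\sigma-\tau)^+$, where the service time $\sigma$ and the interarrival time $\tau$ depend on $(y,U_{t+1})$. Suppose that $\sigma$ and $E\tau^2$ are bounded uniformly in $y$. Let $h(y,x)=x+h_0(y)$ with $h_0$ bounded and nonnegative. Then (A1) holds.

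Suppose further that $q(y)=E(\sigma-\tau)$ is continuous, that $S=\{q<0\}\neq\mathbb R^N$ is convex, and that $q>0$ almost everywhere outside $S$. Let $\Sigma_t$ be the random walk with increments $\sigma-\tau$. Since $X_t^0=\max_{s\le t}(\Sigma_t-\Sigma_s)$, Doob's inequality gives (5) and $\kappa=q^+$. On a compact subset of $S$, $Ee^{z(\sigma-\tau)}$ is uniformly below $1$ for some small $z>0$. Also, $X_t^x\ne X_t^0$ implies $x+\Sigma_t>0$. Chernoff's bound now gives both estimates in (A2).

For instance, take the uniformized $M/M/1$ queue with arrival probability $\alpha<1/2$. Let the service probability $\mu(y)$ be $y$ clipped to $[0,1-\alpha]$, and let $h_0=k\mu(y)$. Take $C=[\alpha+d_0,\alpha+d_*]$ with $d_0<\sqrt{\alpha/k}<d_*<1-2\alpha$. Then $J(\theta)=\alpha/(\theta-\alpha)+k\theta$ is minimized at $\alpha+\sqrt{\alpha/k}$, whereas the algorithms approach

$$\alpha+\min\big\{d_*,\ \max\{\sqrt{\alpha/k},\,r\}\big\}.$$

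For $\sqrt{\alpha/k}<r<d_*$, the probability that a block is overloaded is asymptotic to $2(k-\alpha/r^2)/L$.

### 4.2 Jackson Networks

Consider a uniformized open Jackson network with $m$ stations, arbitrary feedback, and total arrival rates $\bar\alpha_i>0$. Let the service rate $\mu_i(y)$ be $y_i$ clipped to $[0,\bar\mu]$, where $\bar\mu>\max_i\bar\alpha_i$, and let $h=|x|$. Each transition is an arrival, a potential service with its routing decision, or a null event. Each of these maps satisfies (A1). Put $S=\{y:y_i>\bar\alpha_i\text{ for all }i\}$.

Let $V_i(x)$ be the expected number of services that the customers in state $x$ still require at station $i$. Let $N_i^x(t)$ count the services completed there by time $t$. Then

$$EV_i(X_t^x)-V_i(x)=\bar\alpha_it-EN_i^x(t).$$

Since $EN_i^0(t)\le\mu_it$, we have $\kappa>0$ if some $\mu_i<\bar\alpha_i$. On a compact subset of $S$, domination by the product-form law bounds $E|X_t^0|^2$, and hence also $\bar\alpha_it-EN_i^0(t)$.

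Monotonicity gives $N_i^x\ge N_i^0$, and if $|x|\ge mt$ then some station is busy throughout the first $t$ transitions. For such $x$, the function $V=\sum_iV_i$ therefore satisfies

$$EV(X_t^x)-V(x)\le O(1)-t\min_i(\mu_i-\bar\alpha_i)\le-1$$

for a suitable fixed $t$. Increments are bounded, so for small $z>0$ the function $e^{zV}$ has geometric drift off a finite set. From that set the network can empty in a bounded time with probability bounded below. The emptying time $\tau_0$ thus satisfies $P_x(\tau_0>t)=O(e^{zV(x)-c_0t})$ for some $c_0>0$, uniformly on the compact set. The processes $X^x$ and $X^0$ agree from time $\tau_0$ onward, which proves (A2).

Now divide a fixed spare capacity $s$ among $m\ge2$ stations:

$$C=\Big\{\theta:\ \sum_i(\theta_i-\bar\alpha_i)=s,\ \ \theta_i-\bar\alpha_i\ge d_0\Big\},$$

with $d_0$ small and $\bar\mu>s+\max_i\bar\alpha_i$. The cost $J(\theta)=\sum_i\bar\alpha_i/(\theta_i-\bar\alpha_i)$ is minimized by the square-root assignment of Kleinrock [1964]. For $r<s/m$, Theorem 3.1 gives the limit

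$$\theta_i-\bar\alpha_i=\max\{r,\ t\sqrt{\bar\alpha_i}\},$$

with $t$ fixed by the budget. For $r\ge s/m$, every station receives $s/m$. Longer averaging thus moves the output continuously from the square-root assignment to an equal division of spare capacity.

The $M/G/1$ network of Bhatnagar [2007] has service times that are unbounded in the parameter, and our theorems do not cover it. Its stability region is a product of ellipsoids centered at the optimum. Minimizing $J$ and maximizing $d$ are therefore not in conflict in those experiments.

## 5. CONCLUSIONS

For the systems considered here, the rare overloads caused by Gaussian perturbations act as a barrier at distance $\beta\sqrt{2\log L}$ from instability. Within the regime (4), taking $\beta^2\log L\to0$ removes the barrier from the search set. Taking $L=\lceil e^{r^2/(2\beta^2)}\rceil$ imposes a prescribed margin $r\in(0,d_*)$, without any description of $S$ beyond the fact that it contains $C$.

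The results are asymptotic. By (6), the blocks that enforce the constraint have probability of order $1/L$, so a short run may contain none of them. Finite-time bounds and nonmonotone multiclass networks remain open.

## APPENDIX: CONVERGENCE ANALYSIS

We first identify the quantities tracked by $Z_1$ and $Z_2$. We then approximate them by derivatives of the cost plus a barrier, and finally treat the parameter recursion.

Throughout, $Y=\theta+\beta\eta$. Statements apply sufficiently far along (4), and estimates are uniform in $\theta\in C$. A quantity is *negligible* if it is $O(e^{-c_0/\beta^2})$ for some $c_0>0$. In particular, $p_D=P(Y\notin D)$ and $E[\|w_k(\eta)\|;Y\notin D]$ are negligible. We use the Gaussian identity $\nabla_\theta^kE\varphi(Y)=E[w_k(\eta)\varphi(Y)]$ for $k=1,2$.

Define the expected average cost of a block by

$$F(y,x)=\frac1L\sum_{t=1}^LEh(y,X_t^x(y)).$$

Then

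$$\frac{\kappa(y)L}{2K}\le F(y,0)\le2K^2L,\qquad E|X_L^0(y)|\le2KF(y,0). \tag{9}$$

The first two bounds follow from (1) and (2). For the last, sum $E|X_L^0|\le E|X_t^0|+E|X_{L-t}^0|$ over $0\le t\le L$.

### A.1 The Faster Timescales

Take $\gamma$ from (A2) for the set $D$, and put $\ell=\lfloor\gamma L\rfloor$. Given $x$, choose $x'\le x$ with $|x'|=\min(|x|,\ell)$, and let $\zeta=|X_L^{x'}|$. For $y\in D$,

$$|X_L^x|\le(|x|-\ell)^++\zeta,\qquad\zeta\le(1+K)L,\qquad E\zeta^2=O(1). \tag{10}$$

The first inequality is nonexpansiveness. The last holds because $X_L^{x'}=X_L^0$ except with probability $e^{-\gamma L}/\gamma$.

Let $Q_\theta(x,\cdot)$ be the law of $X_L^x(Y)$. Put $W(x)=e^{|x|/L}$, $\|\varphi\|_W=\sup|\varphi|/W$ and $\rho=e^{-\gamma/2}$.

LEMMA A.1. *We have $Q_\theta W^j\le\rho W^j+O(1)$ for $j=1,2$, and*

$$|Q_\theta^n\varphi(x)-Q_\theta^n\varphi(0)|\le2\rho^n\|\varphi\|_WW(x).$$

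*The kernel $Q_\theta$ has a unique invariant law $\pi_\theta$, and $\pi_\theta W<\infty$.*

PROOF. By (10), $Ee^{j\zeta/L}=1+O(1/L)$. For $|x|\ge\ell$, (1) and (10) therefore give

$$Q_\theta W^j(x)\le\big((1+o(1))e^{-j\ell/L}+e^{jK}p_D\big)W^j(x)\le\rho W^j(x).$$

For $|x|<\ell$ we have $W(X_L^x)\le e^{1+K}$. This proves the first assertion.

Run two $Q_\theta$-chains $\xi_n\ge\xi_n'$ from $x$ and $0$, with common perturbations and common noise. If $|\xi_n|<\ell$, they differ after the next block with probability at most $p_D+e^{-\gamma L}/\gamma\le\rho e^{-1-K}$. Combining this with the drift for $|\xi_n|\ge\ell$ gives

$$E[W(\xi_n);\xi_n\ne\xi_n']\le\rho^nW(x),$$

which implies the second assertion. In particular, $|Q_\theta^{n+1}\varphi(0)-Q_\theta^n\varphi(0)|=O(\rho^n)\|\varphi\|_W$. The laws $Q_\theta^n(x,\cdot)$ thus converge in $W$-weighted total variation to a common limit $\pi_\theta$. □

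With $\xi\sim\pi_\theta$ independent of $\eta$, define

$$G_k(\theta)=E[w_k(\eta)F(Y,\xi)],\qquad k=1,2.$$

LEMMA A.2. *For fixed $(\beta,L)$, each $G_k$ is Lipschitz on $C$, and $Z_k(n)-G_k(\theta(n))\to0$ with probability 1.*

PROOF. Constants in this proof may depend on $(\beta,L)$. Let $X(n)$ be the state at the start of block $n$. Lemma A.1, applied conditionally on the past, gives $\sup_nEW(X(n))^2<\infty$. The $Z_k(n)$ are convex combinations of terms bounded in mean square, so they too are bounded in mean square. By (3),

$$\|\theta(n+1)-\theta(n)\|\le a(n)\|Z_1(n)\|/c_1.$$

Consider $k=1$ and one simulation. Put $g_\theta(x)=E[w_1(\eta)F(Y,x)]$. Differentiating the Gaussian density and using (1) shows that $g_\theta$ and the operator $Q_\theta$ are Lipschitz in $\theta$ for $\|\cdot\|_W$. On functions modulo constants, Lemma A.1 bounds $(I-Q_\theta)^{-1}$ uniformly, and the resolvent identity shows that it is Lipschitz in $\theta$. Hence

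$$u_\theta-Q_\theta u_\theta=g_\theta-G_1(\theta),\qquad u_\theta(0)=0,$$

has a solution that is bounded and Lipschitz in $\theta$ for $\|\cdot\|_W$. Evaluating this equation at $0$ shows that $G_1$ is Lipschitz.

Let $\hat G(n)$ be $w_1(\eta(n))$ times the average cost observed in block $n$, and write $u_n=u_{\theta(n)}$. Then

$$\begin{aligned}\hat G(n)-G_1(\theta(n))={}&M(n)+\big[u_n(X(n))-u_{n+1}(X(n+1))\big]\\&+(u_{n+1}-u_n)(X(n+1)),\end{aligned}$$

where $M(n)$ is a martingale difference bounded in mean square. Multiply by $c(n)$ and sum. The first series converges almost surely because $\sum c(n)^2<\infty$. The second converges by summation by parts, since $c(n)$ is monotone and $c(n)u_{n+1}(X(n+1))\to0$ almost surely. The terms of the third have expected norm $O(c(n)a(n))$, which is summable.

Expanding the $L$ updates in a block adds a remainder of expected norm $O(c(n)^2)$. Thus

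$$Z_1(n)=Z_1(n-1)+Lc(n)\big(G_1(\theta(n))-Z_1(n-1)\big)+\epsilon_n,$$

where $\sum\epsilon_n$ converges almost surely. Since $G_1$ is bounded, so is $Z_1(n)$. Consequently $\theta(n+1)-\theta(n)=O(a(n))=o(c(n))$. The sequence $v_n=Z_1(n)-G_1(\theta(n+1))+\sum_{j>n}\epsilon_j$ then satisfies

$$v_n=(1-Lc(n))v_{n-1}+o(c(n)),$$

and so tends to zero. The same argument with $b(n)$ treats $Z_2$. With two simulations, apply the decomposition to each and average, noting that $-\eta$ has the law of $\eta$. □

### A.2 The Barrier

Extend $J|_D$ to a bounded Lipschitz function $\tilde J$ on $\mathbb R^N$, and define

$$J_\beta(\theta)=E\tilde J(Y),\qquad B(\theta)=E[F(Y,0);Y\notin D],\qquad B_2(\theta)=\frac1LE\big[|X_L^0(Y)|^2;Y\notin D\big].$$

By (1) and (9), $B_2\le2K^2B$. Because $\pi_\theta$ depends on $\theta$, the field $G_1$ need not be a gradient. The next lemma bounds the effect of the backlog inherited from earlier blocks.

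LEMMA A.3. *On each compact subset of $S$, $F(y,0)=J(y)+O(1/L)$. For some $c_0>0$ and $k=1,2$,*

$$G_k=\nabla^k(J_\beta+B)+O\Big(\beta^{-k}\big[L^{-1}+B_2+e^{-c_0/\beta^2}(1+B)\big]\Big). \tag{11}$$

PROOF. Put $\psi(x)=\min(|x|^2/L,|x|)$. For $y$ in a compact subset of $S$, (A2) gives $\sum_tP(X_t^x\ne X_t^0)=O(1+|x|)$. Hence, by (1),

$$|F(y,x)-F(y,0)|\le\frac{K|x|}L\sum_{t=1}^LP(X_t^x\ne X_t^0)=O(\psi(x)+1/L). \tag{12}$$

Integrating against $\nu_y$ proves the first assertion. For arbitrary $y$, the left side of (12) is at most $K|x|$.

We next bound the moments of $\xi\sim\pi_\theta$. For $y\in D$ and large $\ell$, squaring (10) gives

$$E|X_L^x|^2\le|x|^2-\min(|x|^2,\ell|x|)+O(1)\le|x|^2-\tfrac\gamma2L\psi(x)+O(1).$$

For arbitrary $y$,

$$|X_L^x|^2\le(|x|+|X_L^0|)^2\le|x|^2+2|X_L^0|^2+2KL\psi(x).$$

Here the cross term is bounded by $|x|^2+|X_L^0|^2$ if $|x|\le L$, and by $2KL|x|$ otherwise. Use the first estimate on $\{Y\in D\}$ and the second on its complement, and integrate against $\pi_\theta$. The second moments are finite and cancel, leaving

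$$\big(\tfrac\gamma2(1-p_D)-2Kp_D\big)E\psi(\xi)\le O(1/L)+2B_2.$$

Thus $E\psi(\xi)=O(1/L+B_2)$. Similarly, (1), (9) and (10) give

$$E|\xi|\le E(|\xi|-\ell)^++O(1)+p_DE|\xi|+2KB.$$

Since $(|x|-\ell)^+\le L\psi(x)/\ell$, it follows that $E|\xi|=O(1+B)$.

Finally,

$$\begin{aligned}G_k-\nabla^k(J_\beta+B)={}&E[w_k(F(Y,\xi)-F(Y,0))]\\&+E[w_k(F(Y,0)-J(Y));Y\in D]-E[w_k\tilde J(Y);Y\notin D].\end{aligned}$$

In the first term, use (12) on $\{Y\in D\}$ and the bound $K|\xi|$ elsewhere. The second term is $O(\beta^{-k}/L)$ and the third is negligible. □

LEMMA A.4. *Fix $\epsilon\in(0,d_0)$. Then:*

(a) $B(\theta)\ge L\,e^{-(d(\theta)+\epsilon)^2/(2\beta^2)}$.

(b) $\beta^{-2}B(\theta)+\|\nabla B(\theta)\|\le o(1)+L\,e^{-(d(\theta)-\epsilon)^2/(2\beta^2)}$.

(c) *If $z\in C$ and $d(z)\ge d(\theta)+\epsilon$, then*

$$\langle\nabla B(\theta),\theta-z\rangle\ge\frac{\epsilon d_0}{8}\,\beta^{-2}B(\theta)-o(1).$$

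PROOF. Write $d=d(\theta)$. For small $\delta>0$, the set

$$D_\delta=\{y:d(y)\ge\delta,\ \operatorname{dist}(y,C)\le d_*+1\}$$

is a compact subset of $S$ containing $D$. Define $B^\delta$ like $B$, with $D_\delta$ in place of $D$. By Lemma A.3, $F(\cdot,0)=O(1)$ on $D_\delta$, so $B-B^\delta$ and its gradient are negligible. Also,

$$\|y-z\|\ge d(z)-\delta\qquad\text{for }y\notin D_\delta,\ z\in C. \tag{13}$$

For $\delta<\epsilon$, (9), (13) and the Gaussian tail bound prove (b).

Take a supporting hyperplane of $S$ at a boundary point nearest to $\theta$. It shows that $\{y\notin S:\|y-\theta\|\le d+\epsilon/2\}$ contains a half-ball of radius $\epsilon/2$. These half-balls all lie in one bounded set, and $\kappa>0$ almost everywhere outside $S$. There is therefore $\kappa_0>0$ such that $\kappa\ge\kappa_0$ on at least half the volume of each. Integrating (9) over that part proves (a), for $B^\delta$ as well as for $B$.

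For (c), take $s=\min\{1,\epsilon d_0/(2\Delta^2)\}$ and $\delta\le s\epsilon/4$. Concavity gives $d(\theta+s(z-\theta))\ge d+s\epsilon$. If $y\notin D_\delta$ and $\|y-\theta\|\le d+\delta$, then (13) yields

$$(d+s\epsilon-\delta)^2\le(d+\delta)^2+2s\langle y-\theta,\theta-z\rangle+s^2\Delta^2.$$

Hence $\langle y-\theta,\theta-z\rangle\ge\epsilon d_0/4$. Now

$$\langle\nabla B^\delta(\theta),\theta-z\rangle=\beta^{-2}E[\langle Y-\theta,\theta-z\rangle F(Y,0);Y\notin D_\delta].$$

The region $\|Y-\theta\|>d+\delta$ contributes $o(B^\delta)$ both to this expectation and to $B^\delta$. This follows from (9) and from (a) with $\delta/2$ in place of $\epsilon$. The remaining region gives (c). □

### A.3 The Slowest Timescale

For a smooth function $\Psi$, define its gap function by

$$\chi(\theta)=\max_{z\in C}\langle\nabla\Psi(\theta),\theta-z\rangle.$$

The next lemma is deterministic, with $(\beta,L)$ fixed.

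LEMMA A.5. *Let $\mathcal U\subseteq C$ be compact and let $e$ be a positive continuous function. Suppose that, for all large $n$, $\theta(n)\in\mathcal U$ and $\|Z_1(n)-\nabla\Psi(\theta(n))\|\le e(\theta(n))$. Put*

$$\mathcal E=\{\theta\in\mathcal U:\chi(\theta)\le8\Delta(c_2/c_1)e(\theta)\}.$$

*For all large $n$ with $\theta(n)\notin\mathcal E$,*

$$\Psi(\theta(n+1))-\Psi(\theta(n))\le-\frac{c_1}{16c_2\Delta}\,\chi(\theta(n))\,\|\theta(n+1)-\theta(n)\|. \tag{14}$$

*The set $\mathcal E$ is visited infinitely often, and the interval $\mathcal I=[\liminf\Psi(\theta(n)),\limsup\Psi(\theta(n))]$ is contained in $\Psi(\mathcal E)$.*

PROOF. Write $v=(\theta(n+1)-\theta(n))/a(n)$ and suppress $n$ elsewhere. Optimality in (3) says that $\langle Z_1+Hv,z-\theta(n+1)\rangle\ge0$ for all $z\in C$. Taking $z=\theta$ gives $\langle Z_1,v\rangle\le-c_1\|v\|^2$. Since $Z_1$ is bounded, general $z$ gives, for large $n$,

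$$\chi\le e\Delta+(a\|Z_1\|+c_2\Delta)\|v\|\le e\Delta+2c_2\Delta\|v\|.$$

Off $\mathcal E$, it follows that $\|v\|\ge\chi/(4c_2\Delta)\ge2e/c_1$, and hence $\langle\nabla\Psi,v\rangle\le-c_1\|v\|^2/2$. By Taylor's theorem, $\Psi$ then decreases by at least $c_1a\|v\|^2/4$ for large $n$. This proves (14). Since $\min_{\mathcal U}e>0$ and $\sum a(n)=\infty$, it also forces infinitely many visits to $\mathcal E$.

If $\mathcal I$ is a single point, these visits place it in the compact set $\Psi(\mathcal E)$. Otherwise, if $\mathcal I\not\subseteq\Psi(\mathcal E)$, some open subinterval of $\mathcal I$ misses $\Psi(\mathcal E)$. The sequence $\Psi(\theta(n))$ has vanishing increments and eventually decreases whenever it lies in this subinterval. It cannot then cross a smaller subinterval upward infinitely often, contrary to the definition of $\mathcal I$. □

For the rest of this subsection, take $\Psi=J_\beta+B$.

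PROPOSITION A.6. *Suppose that points $\theta_\beta\in C$ satisfy $\chi(\theta_\beta)=o(1+\beta^{-2}B(\theta_\beta))$ along a subsequence of (4). Then $\operatorname{dist}(\theta_\beta,\Theta_r)\to0$. If $r<d_*$, then also $B(\theta_\beta)\to0$.*

PROOF. By compactness we may assume that $\theta_\beta\to\theta$ and $\nabla J_\beta(\theta_\beta)\to g$. We have $\nabla J_\beta=E\nabla\tilde J(Y)$, and the Clarke subdifferential is bounded, convex valued and upper semicontinuous (Clarke [1983]). Thus $g\in\partial J(\theta)$.

If $d(\theta)<d_*$, apply Lemma A.4(c) with $z$ a maximizer of $d$. For some $c_0>0$,

$$c_0\beta^{-2}B(\theta_\beta)\le O(1)+o(1+\beta^{-2}B(\theta_\beta)).$$

Hence $B(\theta_\beta)=O(\beta^2)$, and Lemma A.4(a) implies $d(\theta)\ge r$. When $r\ge d_*$ this is a contradiction, so $d(\theta)=d_*$ as required.

Now let $r<d_*$. We have shown that $d(\theta)\ge r$. If $d(\theta)>r$, Lemma A.4(b) shows that $\beta^{-2}B(\theta_\beta)$ and $\nabla B(\theta_\beta)$ tend to zero. In all cases, therefore, $B(\theta_\beta)=O(\beta^2)$ and $\chi(\theta_\beta)\to0$.

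Take $z\in C$ with $d(z)>r$. Then $\liminf\langle\nabla B(\theta_\beta),\theta_\beta-z\rangle\ge0$, by Lemma A.4(b) if $d(\theta)>r$ and by Lemma A.4(c) if $d(\theta)=r$. Consequently $\langle g,\theta-z\rangle\le0$. Concavity of $d$ makes such points $z$ dense in $C_r$, so $\theta\in\Theta_r$. □

PROOF OF THEOREM 3.1. By Lemmas A.2 and A.3, Lemma A.5 applies almost surely with $\mathcal U=C$ and

$$e=M\Big(\beta+\frac1{\beta L}\Big)(1+\beta^{-2}B),$$

for a large constant $M$. The set $\mathcal E$ is deterministic, and by Proposition A.6 it lies within $o(1)$ of $\Theta_r$.

Suppose that $r<d_*$. Then $\Psi=J+o(1)$ on $\mathcal E$, so $\mathcal I$ lies within $o(1)$ of $J(\Theta_r)$. This compact set has empty interior, so the length of $\mathcal I$ has a deterministic bound that tends to zero.

Fix $\epsilon>0$. By Proposition A.6 there is $c_\epsilon>0$ such that $\chi\ge c_\epsilon$ outside the $\epsilon$-neighborhood of $\Theta_r$, sufficiently far along (4). Suppose that $\operatorname{dist}(\theta(n),\Theta_r)>2\epsilon$ infinitely often. Since $\mathcal E$ is visited infinitely often, the iterates make infinitely many passages from distance $2\epsilon$ to distance $\epsilon$. By (14), each late passage lowers $\Psi$ by at least $c_1c_\epsilon\epsilon/(16c_2\Delta)$. Far enough along (4) this exceeds the length of $\mathcal I$, a contradiction.

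Suppose instead that $r\ge d_*$, and fix $\epsilon<d_0/4$. Eventually $d\ge d_*-\epsilon$ on $\mathcal E$. Every accumulation point $\theta$ of the iterates has $\Psi(\theta)\in\Psi(\mathcal E)$. Lemma A.4(a) and (b) then give

$$Le^{-(d(\theta)+\epsilon)^2/(2\beta^2)}\le O(1)+Le^{-(d_*-2\epsilon)^2/(2\beta^2)}.$$

The last term tends to infinity and absorbs the $O(1)$. Hence $d(\theta)\ge d_*-4\epsilon$ far enough along (4). Since $\epsilon$ is arbitrary and $C$ is compact, the theorem follows. □

### A.4 Analysis at an Active Constraint

Assume (A5). By Theorem 3.1, the iterates eventually remain in the closed ball $\mathcal U$ of radius $\varepsilon_\beta+\beta$ about $\theta_r$. The estimates below are uniform on $\mathcal U$. Define

$$p(\theta)=P(q(Y)>0),\qquad\Lambda(\theta)=\tfrac12Lq_*p(\theta),\qquad B_0(\theta)=\tfrac12L\,Eq(Y)^+.$$

The function $B_0$ is convex. Let $y_\theta$ be a point of $S^c$ nearest to $\theta$, and put $\nu_\theta=(y_\theta-\theta)/d(\theta)$. Uniqueness of $y^*$ gives $y_\theta\to y^*$ and $\nu_\theta\to\nu$. Choose orthonormal bases $T_\theta$ of $\nu_\theta^\perp$ with $T_\theta\to T$.

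LEMMA A.7. *We have*

$$P(Y\notin S)\sim p(\theta)\sim\frac{\beta\,e^{-d(\theta)^2/(2\beta^2)}}{r\sqrt{2\pi\det(I-rA)}}. \tag{15}$$

*Further, $B_0=O(\Lambda\beta^2)$, $L\,E(q(Y)^+)^2=O(\Lambda\beta^4)$ and $\nabla B_0=\Lambda(\nu+o(1))$. In the basis $(\nu_\theta,T_\theta)$,*

$$\nabla^2B_0=\Lambda\begin{pmatrix}(r+o(1))\beta^{-2}&o(\beta^{-1})\\o(\beta^{-1})&A(I-rA)^{-1}+o(1)\end{pmatrix}. \tag{16}$$

PROOF. Write $d=d(\theta)$. Outside any fixed neighborhood of $y^*$, the set $S^c$ is at distance at least $r+c_0$ from $\mathcal U$, for some $c_0>0$. Its contribution to each integral below is exponentially smaller than the main term. We may therefore work in a small fixed neighborhood of $y^*$.

There, $\{q>0\}$ consists of the points $y_\theta+T_\theta t+v\nu_\theta$ with $v>-\sigma_\theta(t)$, where

$$\sigma_\theta(t)=\tfrac12t^\top At+o(\|t\|^2)\qquad\text{as }(\theta,t)\to(\theta_r,0).$$

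Substitute $t=\beta u$ and $v=-\sigma_\theta(\beta u)+\beta^2s/r$, with $s>0$. The Jacobian is $\beta^{N+1}/r$, and

$$\frac{\|Y-\theta\|^2-d^2}{2\beta^2}=\frac{\|u\|^2}2-\frac{d\,\sigma_\theta(\beta u)}{\beta^2}+\frac{d}{r}s+\frac{v^2}{2\beta^2}.$$

This converges pointwise to $\frac12u^\top(I-rA)u+s$. If the neighborhood is small enough, it is bounded below by a positive multiple of $\|u\|^2+s$. Dominated convergence gives (15). It also shows that, given $q(Y)>0$, the pair $(u,s)$ converges with all moments to an independent pair, with $u\sim N(0,(I-rA)^{-1})$ and $s$ exponential of mean $1$.

In these coordinates, $q(Y)/\beta^2$ is $O(s)$ and converges to $q_*s/r$. Also $\eta=T_\theta u+(d+v)\nu_\theta/\beta$, where $d+v$ is bounded and converges to $r$. Substitution into $\nabla^kB_0=\frac12L\,E[w_k(\eta)q(Y)^+]$ and into the two moments gives the remaining assertions. In particular, the off-diagonal block of $\nabla^2B_0$ is $(\Lambda/\beta)(E[su]+o(1))=o(\Lambda/\beta)$. The tangential block is

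$$\frac\Lambda r\big((I-rA)^{-1}-I+o(1)\big)=\Lambda\big(A(I-rA)^{-1}+o(1)\big).\qquad□$$

LEMMA A.8. *Let $\Psi_0=J_\beta+B_0$. For $k=1,2$,*

$$G_k=\nabla^k\Psi_0+O\big(\beta^{4-k}(1+\Lambda)\big).$$

PROOF. Since $q^+=0$ on $D$,

$$B-B_0=E\big[F(Y,0)-\tfrac12Lq(Y)^+;\,Y\notin D\big].$$

Fix a small $\delta<r/8$ and split $D^c$ into three parts.

On $D_\delta\setminus D$, the integrand is $O(1)$, and the region is at a fixed positive distance from $\mathcal U$.

On $\mathcal N\setminus D_\delta$, the integrand is $O(\sqrt L)$ by (5). This region is at distance at least $r-2\delta>3r/4$ from $\mathcal U$, and $(3r/4)^2>r^2/2$.

On the remainder, the integrand is $O(L(1+\|Y\|^2))$. By uniqueness of $y^*$ and compactness, this region is at distance at least $r+c_0$ from $\mathcal U$ for some $c_0>0$, provided $\delta$ is small enough.

Since $L=e^{(r^2+o(1))/(2\beta^2)}$, all three contributions are negligible, also when the weight $w_k$ is inserted. Thus $B-B_0$ and its first two derivatives are negligible.

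On $\mathcal N$, (5) and $h\ge|x|/K$ give $L^{-1}E|X_L^0|^2=O(L(q^+)^2+1)$. The same splitting and Lemma A.7 then show that $B_2=O(\beta^4(1+\Lambda))$. As $r>0$, the term $1/L$ is negligible. Substituting these bounds into (11) completes the proof. □

PROOF OF THEOREM 3.2. On $\mathcal U$ we have $\nabla^kJ_\beta=\nabla^kJ(\theta_r)+o(1)$ for $k=1,2$. Since $B_0$ is convex, $\Psi_0$ is strongly convex on $\mathcal U$, with a modulus that is bounded below along (4).

By Lemmas A.2 and A.8, Lemma A.5 applies to $\Psi_0$ with $e=M\beta^3(1+\Lambda)$, for a large constant $M$. The ball $\mathcal U$ stays a fixed distance from $\partial C$, so $\|\nabla\Psi_0\|=O(\chi)$ there. On the resulting set $\mathcal E$, therefore, $\nabla\Psi_0=O(\beta^3(1+\Lambda))$. Lemma A.7 also gives

$$\nabla\Psi_0=\nabla J(\theta_r)+\Lambda\nu+o(1+\Lambda).$$

It follows that $\Lambda=\lambda+o(1)$ and $\nabla\Psi_0=O(\beta^3)$ on $\mathcal E$.

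Let $\theta$ be an accumulation point of the iterates. Lemma A.5 provides $\theta'\in\mathcal E$ with $\Psi_0(\theta')=\Psi_0(\theta)$. By strong convexity, for some $c_0>0$,

$$0\ge-\|\nabla\Psi_0(\theta')\|\,\|\theta-\theta'\|+c_0\|\theta-\theta'\|^2.$$

Hence $\|\theta-\theta'\|=O(\beta^3)$, and $(d(\theta)^2-d(\theta')^2)/\beta^2\to0$. By (15), $p(\theta)/p(\theta')\to1$, so $\Lambda(\theta)=\lambda+o(1)$. Together with (15), this proves (6) and (7).

By Lemma A.2, $Z_2(n)$ is bounded and every accumulation point $(\theta,Z)$ has $Z=G_2(\theta)$. Lemma A.8 and (16) give, in the basis $(\nu_\theta,T_\theta)$,

$$Z=\begin{pmatrix}(\lambda r+o(1))\beta^{-2}&o(\beta^{-1})\\o(\beta^{-1})&R+o(1)\end{pmatrix}.$$

This proves the first part of (8). The Schur complement of the upper left entry is $R+o(1)$, and $R$ is positive definite. Thus $Z$ is invertible, the lower right block of $Z^{-1}$ is $R^{-1}+o(1)$, and its other blocks tend to zero. This proves the second part. □

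## REFERENCES

BENVENISTE, A., MÉTIVIER, M., AND PRIOURET, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer, Berlin.

BERTSEKAS, D. P. 1999. *Nonlinear Programming*. Athena Scientific, Belmont, MA.

BHATNAGAR, S. 2007. Adaptive Newton-based multivariate smoothed functional algorithms for simulation optimization. *ACM Trans. Model. Comput. Simul. 18*, 1, Article 2.

BHATNAGAR, S. AND BORKAR, V. S. 2003. Multiscale chaotic SPSA and smoothed functional algorithms for simulation optimization. *Simulation 79*, 10, 568–580.

BREITUNG, K. 1984. Asymptotic approximations for multinormal integrals. *J. Eng. Mech. 110*, 3, 357–366.

CHOUDHURY, G. L., MANDELBAUM, A., REIMAN, M. I., AND WHITT, W. 1997. Fluid and diffusion limits for queues in slowly changing environments. *Stoch. Models 13*, 1, 121–146.

CLARKE, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley, New York, NY.

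FAZEL, M., GE, R., KAKADE, S. M., AND MESBAHI, M. 2018. Global convergence of policy gradient methods for the linear quadratic regulator. In *Proceedings of the International Conference on Machine Learning*.

GHOSHDASTIDAR, D., DUKKIPATI, A., AND BHATNAGAR, S. 2014. Newton based stochastic optimization using q-Gaussian smoothed functional algorithms. *Automatica 50*. arXiv:1311.2296.

HASOFER, A. M. AND LIND, N. C. 1974. Exact and invariant second-moment code format. *J. Eng. Mech. Div. 100*, 1, 111–121.

KARTIKEY, K. AND BHATNAGAR, S. 2026. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.

KATKOVNIK, V. Y. AND KULCHITSKY, Y. 1972. Convergence of a class of random search algorithms. *Automat. Remote Cont. 8*, 1321–1326.

KLEINROCK, L. 1964. *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, New York, NY.

LEHMAN, J., CHEN, J., CLUNE, J., AND STANLEY, K. O. 2018. ES is more than just a traditional finite-difference approximator. In *Proceedings of the Genetic and Evolutionary Computation Conference*.

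LOYNES, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc. 58*, 497–520.

MURRAY, W. 1971. Analytical expressions for the eigenvalues and eigenvectors of the Hessian matrices of barrier and penalty functions. *J. Optim. Theory Appl. 7*, 189–196.

WANG, D., ZHANG, Q., AND YING, L. 2026. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186.
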